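\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{{\sf E}}
\newcommand{\Prob}{{\sf P}}
\newcommand{\NN}{{\cal N}}
\newcommand{\QQ}{{\cal Q}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1:}}
\newcommand{\done}{\hfill$\Box$\par\medskip}

\title{The Least Bias in Entropy Estimation\\ from Correlated Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract:} From $N$ independent observations, the Shannon entropy of a fixed distribution can be estimated with exponentially small bias. We determine how much of this survives for consecutive symbols of a stationary source, of which only a bound on the strong mixing coefficients is known. The least possible bias is found, up to a constant factor in the exponent, for every mixing rate that is at least polynomial. For the geometric rate $\theta^g$ it equals $\theta^{(1+o(1))N/\log_2N}$, and this is attained at no first-order cost in statistical error. If the probabilities of the $M$ states may be arbitrarily small, the least bias under geometric mixing has the exact order $M\ln N\ln\ln N/N^2$. The lower bounds hold for all estimators, whatever their variance.

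\bigskip
The Shannon entropy of a distribution on $M\ge2$ states,
\be
H=\sum_{i=1}^M h(p_i),\qquad h(p)=-p\ln p,
\ee
is nonlinear in the probabilities, so that fluctuations of the observed frequencies turn into a systematic error. Let state $i$ occur $n_i$ times among $N$ observations and put $\hat p_i=n_i/N$. For independent observations, the naive estimate $\hat H=\sum_ih(\hat p_i)$ has the bias $-(M-1)/2N$ to leading order \cite{miller,harris}.

Corrections of all orders go back to Grassberger \cite{grass88,grass03}. Sch\"urmann \cite{sch04} embedded them in a family of estimators $\hat h(\xi,n)$ of $h(p)$ and found the exact bias
\be
\E[\hat h(\xi,n)]-h(p)=-p\int_0^{1-p/\xi}\frac{t^{N-1}}{1-t}\,dt, \label{exact}
\ee
see also \cite{grass21}. For $\xi\ge1/2$ and fixed $0<p<1$ this is exponentially small in $N$. For $\xi=1$ the estimator is unbiased for the terms $j<N$ of the series \cite{zhang,sch15}
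\be
h(p)=\sum_{j\ge1}\frac{p(1-p)^j}{j}. \label{series}
\ee
When the $p_i$ may be arbitrarily small, polynomial approximation still gives a bias ${\cal O}(M/N^2)$ \cite{paninski}. The same tool has settled the order of the minimax mean square error \cite{wuyang,jvhw}.

These results rest on independence, whereas the data are often consecutive symbols $X_1,\dots,X_N$ of a text or a time series. The leading bias of $\hat H$ then becomes
\be
-\frac{M-1}{2N}-\frac1N\sum_{l\ge1}\Big(\sum_{i=1}^M\Prob(X_l=i\,|\,X_0=i)-1\Big),
\ee
and Miller's correction removes only the first term. De Gregorio, S\'anchez and Toral \cite{degregorio} estimate the second term for Markov chains and compare ten estimators numerically. Polynomial bias bounds are known for nearest neighbor estimators on mixing series \cite{young}, and minimax rates for the entropy rate of reversible Markov chains \cite{han}. A simple remedy is to keep only every $L$th symbol. If the dependence at distance $g$ decays like $\theta^g$, one then has to balance $e^{-cN/L}$ against $\theta^L$, which gives a bias $e^{-c\sqrt N}$. We know of no better bound under a mixing condition alone, and of no lower bound on the bias that reflects such a condition.

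Sch\"urmann asked how far the bias can be reduced, and at what price in statistical error. We take up both questions for correlated samples. Let $(X_t)$ be a stationary source with $p_i=\Prob(X_0=i)$, and let
\be
\alpha(g)=\sup|\Prob(A\cap A')-\Prob(A)\Prob(A')|
\ee
be its strong mixing coefficient. Here $A$ depends on the times $t\le0$, and $A'$ on the times $t\ge g$. Dividing the difference by $\Prob(A)\Prob(A')$ defines the coefficient $\psi(g)\ge\alpha(g)$. A {\it rate} is a positive nonincreasing function $a(g)$ with $a(0)=1$. The {\it least bias} is
\be
b_N(a,\eta)=\inf_T\,\sup\,\big|\E[T(X_1,\dots,X_N)]-H\big|,
\ee
where $T$ is any real function and the supremum extends over all sources with $\alpha\le a$ and all $p_i\ge\eta$. With the mixing time $\tau(u)=\min\{g\ge1:a(g)\le e^{-u}\}$ we set
\be
\NN(B)=\int_1^B\tau(B/r)\,dr=B\int_1^B\frac{\tau(u)}{u^2}\,du, \label{NB}
\ee
and we define $B_N$ by $\NN(B_N)=N$.

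\head{Theorem 1} Let $0<\eta<1/M$, and let $a(g)={\cal O}(g^{-\gamma})$ for some $\gamma>0$. There are constants $c,C>0$ such that for large $N$
\be
e^{-CB_N}\le b_N(a,\eta)\le e^{-cB_N}.
\ee
In particular, an exponentially small bias is attainable if and only if
\be
\sum_{g\ge1}\frac1{\ln(e/a(g))}<\infty. \label{crit}
\ee

\head{Theorem 2} Let $0<\eta<1/M$ and $a(g)=\min(1,K\theta^g)$, with $K\ge1$ and $0<\theta<1$. Then
\be
b_N(a,\eta)=\theta^{(1+o(1))N/\log_2N}. \label{sharp}
\ee
The right hand side is attained by an explicit estimator $\hat H_*$ which does not depend on $\theta$, $K$ or $\eta$. Uniformly over the same sources, it satisfies $\E[(\hat H_*-\hat H)^2]=o(1/N)$.

\head{Theorem 3} Let $a$ be as in Theorem 2 and let $\epsilon>0$. There are $c,C>0$, depending only on $\theta,K,\epsilon$, such that for large $N$ and all $2\le M\le N^{2-\epsilon}$
\be
c\,\frac{M\ln N\ln\ln N}{N^2}\le b_N(a,0)\le C\,\frac{M\ln N\ln\ln N}{N^2}.
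\ee

\medskip
The lower bounds of Theorems 1 and 2 use only finitely dependent sources with $\psi\le a$. These two theorems therefore hold for every notion of mixing between $\alpha$ and $\psi$.

The estimation of $p^4$ shows why thinning is wasteful. Multiply the indicators of a state at two pairs of times, with inner distances $g,g'\ge1$ and a gap $G$ between the pairs. Add these products over $g+g'=G+1$ and subtract those with $g+g'=G$. The short-range correlations cancel, and about $2G$ symbols give a bias ${\cal O}(G\theta^G)$. Four equally spaced times would need $3G$ symbols. Each further doubling of the degree costs only one more gap $G$, which is the origin of $\log_2N$ in (\ref{sharp}). The main task is to prove that no estimator does better.

Our upper bounds adapt Smolyak's combination formula \cite{smolyak} and the Newton--Schulz iteration \cite{schulz}. The gaps are nested as in the Cantor-type blocking of Merlev\`ede, Peligrad and Rio \cite{mpr}. The factor $\ln N\ln\ln N$ occurs in their upper bound on tail probabilities, and a condition close to (\ref{crit}) is sufficient for a large deviation principle \cite{bryc}. The sources in Lemma 2 are expansions in Boolean cumulants, cf.\ \cite{speicher}. The dependence on $M$ in Theorem 3 comes from the moment-matching priors of Wu and Yang \cite{wuyang}.

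Below, $\Lambda=\ln N$, $\|\cdot\|$ is the supremum norm, and constants $c,C$ may change from line to line. We use two classical facts. Functions $U,U'$ of two groups of times at distance $g$ satisfy
\be
|\E[UU']-\E[U]\E[U']|\le4\alpha(g)\|U\|\|U'\|, \label{cov}
\ee
with $16$ in place of $4$ for complex functions \cite{bradley}. By V.~A.~Markov's bound on coefficients \cite{natanson}, a real polynomial $P$ of degree at most $N$ satisfies
\be
|P^{(r)}(0)|\le N^r\max_{[-1,1]}|P|. \label{markov}
\ee

We begin with the lower bounds. The first lemma will be applied to the gaps of a set of times, that is, the differences of its successive elements. It splits the set into pieces in which the gaps are short.

\head{Lemma 1} Let $\lambda_1\ge\dots\ge\lambda_n\ge0$. There is a function $V$ of multisets, with $|V|\le2^n$, such that the following holds for all $g_1,\dots,g_n>0$. We write $g_A$ for the multiset $\{g_i:i\in A\}$.

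(i) If $\sum g_i\le\sum\lambda_i$, then $\sum_{A\ne\emptyset}V(g_A)=1$.

(ii) If $V(g_A)\ne0$ and $r=n+1-|A|$, then any $j$ members of $g_A$ have a sum of at most $\lambda_r+\dots+\lambda_{r+j-1}$.

\head{Proof} Put $\Phi(A)=\sum_{i\in A}g_i-(\lambda_{n+1-|A|}+\dots+\lambda_n)$ and $\Phi(\emptyset)=0$. The subtracted term is convex in $|A|$, so that
\be
\Phi(D\cup D')+\Phi(D\cap D')\le\Phi(D)+\Phi(D'). \label{submod}
\ee
Let $W(A)=1$ if $\Phi(D)>0$ for all nonempty $D\subseteq A$, and $W(A)=0$ otherwise. Define
\be
V(g_A)=-\sum_{D\subseteq A}(-1)^{|A\setminus D|}\,W(D). \label{V}
\ee
This depends only on the multiset $g_A$. By M\"obius inversion the sum over all $A$ equals $-W(\{1,\dots,n\})$, which is zero under the assumption of (i). The empty set contributes $-1$, and (i) follows.

Call $D'$ critical if it is a minimal set with $W(D')=0$. Then $\Phi(D')\le0$, while $\Phi\ge0$ on its proper subsets. By (\ref{submod}), $\Phi(D\cup D')\le\Phi(D)$ for every $D$. If some $i\in A$ lies in no critical subset of $A$, the terms $D$ and $D\cup\{i\}$ in (\ref{V}) cancel. Hence $V(g_A)\ne0$ forces $A$ to be a union of critical sets. Adding these one by one to any $D\subseteq A$ gives $\Phi(A)\le\Phi(D)$. For $|D|=|A|-j$ this is (ii). \done

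Next we construct the sources. Let $\E_q$ refer to independent symbols $Y_t$ with a law $q$, which we restrict to its support. A {\it link} of span $s$ and range $L$ is a linear combination of products $\prod_{t\in S}\chi_t(Y_t)$, where the $\chi_t$ are complex functions with $\E_q[\chi_t]=0$. The sets $S\subseteq[1,s]$ must contain $1$ and $s$ and have all gaps at most $L$. A link of span $1$ has range $0$. For a real function $T$ of $Y_1,\dots,Y_N$ and links $f_j$ of spans $s_j$ and ranges $L_j$ we write
\be
\langle f_1,\dots,f_r\rangle=\frac1{r!}\sum_{I_1,\dots,I_r}\E_q\Big[T\prod_{j=1}^rf_j(Y_{I_j})\Big].
\ee
The sum runs over all disjoint intervals $I_j\subseteq[1,N]$ of lengths $s_j$, in any order. For $0<\delta\le1/2$, let $\QQ$ be the class of finitely dependent stationary sources with $\psi\le a$ whose marginal $p$ satisfies $|p_i-q_i|\le\delta q_i$.

\head{Lemma 2} Suppose that $|\E[T]-\varphi(p)|\le b$ on $\QQ$ for some function $\varphi$. If some $s_j\ge2$, or if $\varphi=0$, then
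\be
|\langle f_1,\dots,f_r\rangle|\le b\,e^{4\delta N}\,\frac{(6N/\delta)^r}{r!}\,\prod_{j=1}^r\frac{\|f_j\|}{a(L_j)}. \label{linkbound}
\ee

\head{Proof} Real and imaginary parts of links are links. At the cost of a factor $2^r$ we may thus take the $f_j$ real, with $\|f_j\|\le1$. We may also assume that $\sum s_j\le N$ and that $s_1$ is the largest span. Choose real parameters with
\be
|\epsilon_j|\le\bar\epsilon_j=\frac\delta r\,(1-\delta)^{2s_j}a(L_j).
\ee
For an interval $I$, consider all families of disjoint subintervals $J\subseteq I$, each labeled by an index $j$ with $s_j=|J|$. Labels may repeat. Let $\rho_I$ be the sum over these families of $\prod_J\epsilon_jf_j(Y_J)$, the empty family giving $1$. Then
\[
\rho_{[u,v]}=\rho_{[u,v-1]}+\sum_{j:\,s_j\le v-u+1}\epsilon_jf_j\,\rho_{[u,v-s_j]}.
\]
Since $\sum_j\bar\epsilon_j(1-\delta)^{-s_j}\le\delta$, induction on the length shows that $\rho_I>0$, and that adding a point at the right end changes $\rho_I$ by a factor in $[1-\delta,1+\delta]$. The same holds at the left end. Averaging $\rho_I$ over an end variable gives the function $\rho$ of the shorter interval. So the $\rho_I$ are the densities of a stationary source relative to the independent one. Its marginal satisfies $|p_i-q_i|\le\delta q_i$, and it does not depend on $\epsilon_1$ if $s_1\ge2$.

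The joint density on $I'=[u,0]$ and $I''=[g,v]$ is the average of $\rho_{[u,v]}$ over $Y_1,\dots,Y_{g-1}$. A family drops out if one of its intervals has an end point in $[1,g-1]$. The families with all intervals inside $I'$ or $I''$ give $\rho_{I'}\rho_{I''}$. Each remaining family has an interval $J\supseteq[0,g]$, and it survives only if the label of $J$ satisfies $L_j\ge g$. There are at most $s_j$ positions for $J$. The other intervals sum to $\rho_{I'\setminus J}\,\rho_{I''\setminus J}\le(1-\delta)^{-s_j}\rho_{I'}\rho_{I''}$. As $s(1-\delta)^s\le1/\delta$, we obtain
\[
\psi(g)\le\sum_{j:\,L_j\ge g}s_j\bar\epsilon_j(1-\delta)^{-s_j}\le\frac1r\sum_{j:\,L_j\ge g}a(L_j)\le a(g).
\]
Hence the source belongs to $\QQ$.

Now $\E[T]=\E_q[T\rho_{[1,N]}]$ is a polynomial of degree at most $N$ in the $\epsilon_j$. The coefficient of $\epsilon_1\cdots\epsilon_r$ is $r!\langle f_1,\dots,f_r\rangle$. The part of $\E[T]$ which is odd in $\epsilon_1$ has the same coefficient, and it is bounded by $b$ because $\varphi(p)$ cancels. By (\ref{markov}), applied on lines through the origin, its homogeneous component of degree $r$ is bounded by $bN^r/r!$. We evaluate this component at $\epsilon_j=\sigma_j\bar\epsilon_j$, multiply by $\prod\sigma_j$ and average over the signs $\sigma_j=\pm1$. This isolates the coefficient:
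\[
r!\,|\langle f_1,\dots,f_r\rangle|\prod_j\bar\epsilon_j\le bN^r/r!.
\]
The claim follows from $\prod_j(1-\delta)^{2s_j}\ge e^{-4\delta N}$, $r^r\le e^rr!$ and $2e<6$. \done

\head{Lemma 3} Let $0<\eta<1/M$. There are $c_0,C>0$, depending only on $M$ and $\eta$, such that for large $N$ we have $b_N(a,\eta)\ge e^{-CN}$ and also the following. Let $k\le c_0N$ be even, let $\lambda_1\ge\dots\ge\lambda_{k-1}\ge0$ have a sum of at least $N$, and put $\lambda_j=0$ for $j\ge k$. Then
\be
b_N(a,\eta)\ge\Big(\frac k{CN}\Big)^{3k}\,\Pi,\qquad \Pi=\min\prod_{j=1}^ra(L_j). \label{master}
\ee
The minimum extends over $r<k$ and integers $0\le L_j\le\lambda_r$ with $\sum_jL_j\le\lambda_r+\dots+\lambda_{2r-1}$.

\head{Proof} Let $T$ have bias at most $b$. Take $q$ uniform, $\chi=(1,-1,0,\dots,0)$ and $\chi_S=\prod_{t\in S}\chi(Y_t)$. Independent symbols with $p_i=(1+x\chi(i))/M$ are admissible for $|x|\le x_0=\min(1/2,1-M\eta)$. For them
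\[
\E[T]=\sum_{k\le N}F_kx^k,\qquad F_k=\sum_{|S|=k}\E_q[T\chi_S],
\]
\[
H=\ln M-\sum_{k=2,4,\dots}H_kx^k,\qquad H_k=\frac2{Mk(k-1)}.
\]
For the even $k\in\{N+1,N+2\}$, the $k$th difference at $0$ with step $x_0/k$ annihilates $\E[T]$. On $H$ it has modulus at least $(x_0/k)^kk!\,H_k$. Dividing by $2^k$ gives $b\ge e^{-CN}$.

Now let $k\le c_0N$, with $c_0\le x_0$. The $k-1$ gaps of each $S$ in $F_k$ have a sum below $N$, so we can insert the identity (i) of Lemma 1. Keeping the gaps in $A$ and cutting the others splits $S$ into $r=k-|A|<k$ pieces. Let $S_1,\dots,S_r$ be these pieces, each shifted to start at $1$. The factor $V$ depends neither on their positions nor on their order. Therefore
\be
F_k=\sum_{r<k}\ \sum_{S_1,\dots,S_r}V\cdot\langle\chi_{S_1},\dots,\chi_{S_r}\rangle. \label{decomp}
\ee
There are at most $2^k\binom Nk$ terms, as one sees by placing the pieces next to each other. In every term some piece has at least two points. Let $L_j$ be the largest gap of $S_j$, or $0$ for a single point. If $V\ne0$, these numbers obey the constraints in $\Pi$, by (ii). We apply Lemma 2 with $\varphi=H$ and $\delta=k/N$. Since $(6N^2/k)^r/r!\le(N/k)^{2k}e^{6k}$, we get
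\[
|F_k|\le b\,(CN/k)^{3k}/\Pi.
\]
On $|x|\le x_0$, $\E[T]$ differs by at most $b+2^{-N}$ from the Taylor polynomial of $H$ of degree $N$. So (\ref{markov}) gives
\[
H_k\le|F_k|+(b+2^{-N})\big(eN/(x_0k)\big)^k.
\]
For small $c_0$ and large $N$ the term with $2^{-N}$ is below $H_k/2$. This proves (\ref{master}). \done

\head{Proof of Theorem 1} By (\ref{NB}), $\NN(B)/B$ is nondecreasing. Moreover $\tau(u)\le Ce^{u/\gamma}$, so that $N\le B_N\tau(B_N)$ implies $\Lambda\le CB_N$.

For the lower bound put $R=N/B_N$. If $R$ is below a large constant $R_0$, the bound $e^{-CN}$ suffices. Otherwise let $B=3B_N$, let $k$ be the least even integer above $2B/(\gamma\ln R)$, and put $\lambda_r=\tau(B/r)-1$ for $r<k$. Then $a(\lambda_r)\ge e^{-B/r}$, and hence $\Pi\ge e^{-B}$. Since $\tau(B/k)\le C\sqrt R$,
\[
\sum_{r<k}\lambda_r\ge\NN(B)-B\tau(B/k)-k\ge3N-CN/\sqrt R-k.
\]
For large $R_0$ and $N$ we have $k\le c_0N$, and this sum is at least $N$. Finally $k\ln(CN/k)\le Ck\ln R\le C(B+\Lambda)\le CB_N$. Lemma 3 gives the claim.

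For the upper bound we use
\be
h(p_i)=\int_0^1\frac{p_i(1-p_i)}{1-x}\,dy,\qquad x=y(1-p_i)\le\beta^2:=1-\eta,
\ee
and estimate $1/(1-x)$ by Newton's iteration. The variable $v=1-y\,{\bf 1}[X_t\ne i]$ has mean $1-x$. Put $R_0=1$ and
\be
R_{j+1}=2R_j'-R_j'\,v\,R_j''.
\ee
Here $R_j'$ and $R_j''$ are shifted copies of $R_j$, and the three factors are read from successive windows at distances $g_j=\tau(A2^j)$. By induction $1+\|R_j\|\le2^{2^j}$. For $e_j=1-(1-x)\E[R_j]$, two applications of (\ref{cov}) give
\[
|e_{j+1}-e_j^2|\le8e^{-A2^j}4^{2^j}\le(1-\beta)\beta^{2^{j+1}+1},
\]
if the constant $A\ge1$ is large. Since $e_0=x$, it follows that $|e_j|\le\beta^{2^j+1}$. We multiply $R_d$ by ${\bf 1}[X_t=i]$ and ${\bf 1}[X_{t'}\ne i]$, read at two further times at distances $g_d$. Then we integrate over $y$ and sum over $i$. The resulting estimator has bias at most $C\beta^{2^d}$.

The window lengths obey $\ell_{j+1}\le2\ell_j+2g_j$, with $\ell_0=1$. Splitting the second integral in (\ref{NB}) at the points $A2^j$, we see that the total length is at most
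\[
2\sum_{j\le d}2^{d-j}g_j\le2\,\NN(A2^{d+1})\le\NN(A2^{d+2}).
\]
It remains to take the largest $d$ with $A2^{d+2}\le B_N$.

The criterion (\ref{crit}) follows because $N/B_N$ increases to
\[
\int_1^\infty\frac{\tau(u)}{u^2}\,du=1+\sum_{g\ge1}\frac1{\max(1,-\ln a(g))}.
\]
\done

Newton's iteration loses a constant factor in the exponent. For Theorems 2 and 3 we need the recursive form of the example with $p^4$.

\head{Lemma 4} Let $k$ be a power of two and $1\le n\le k$. There are weights $w({\bf t})$ on the tuples $1\le t_1<\dots<t_k\le n\log_2k+k$, depending only on $k$ and $n$, with
\[
\sum_{\bf t}w({\bf t})=1,\qquad\sum_{\bf t}|w({\bf t})|\le(15k/n)^n,
\]
and with the following property. If $(Z_t)$ is stationary with $\alpha(g)\le K\vartheta^g$, where $K\ge1$ and $\vartheta\le n/2k$, then for all complex functions with $\|u_j\|\le1$
\be
\Big|\sum_{\bf t}w({\bf t})\,\E\Big[\prod_{j=1}^ku_j(Z_{t_j})\Big]-\prod_{j=1}^k\E[u_j(Z_1)]\Big|\le\Big(2e^{32K}\,\frac{\vartheta k}n\Big)^n. \label{design}
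\ee

\head{Proof} For $k=2^d$ and $m\ge0$ we define a formal linear combination $U^d_m$ of increasing $k$-tuples in $[1,dm+k]$. Put $D^d_m=U^d_m-U^d_{m-1}$, with $U^d_{-1}=0$. Let $U^0_m$ be the single time $1$ for all $m$, and let
\be
U^{d+1}_m=\sum_{\mu+\nu\le m}D^d_\mu*D^d_\nu. \label{smol}
\ee
Here $*$ concatenates tuples after shifting the second one by $d\mu+2^d+m$. The two parts are then at distance at least $m+1$, and they end by the time $(d+1)m+2^{d+1}$. By induction, the coefficients of $D^d_m$ sum to $1$ for $m=0$ and to $0$ otherwise. We take $w=U^d_{n-1}$.

Write $|\cdot|_1$ for the sum of the absolute coefficients. Put $y=n/2k\le1/2$ and $S_d=\sum_m|D^d_m|_1\,y^m$. The numbers $\sigma_m=\sum_{\mu+\nu\le m}|D^d_\mu|_1|D^d_\nu|_1$ bound $|U^{d+1}_m|_1$, and $\sum_m\sigma_my^m=S_d^2/(1-y)$. Hence
\[
S_{d+1}\le\frac{1+y}{1-y}\,S_d^2\le(1+4y)S_d^2.
\]
As $S_0=1$, we get $S_d\le e^{4yk}=e^{2n}$, and so $|w|_1\le y^{-n}S_d\le(15k/n)^n$.

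Let $\E[D^d_m]$ denote the expectation obtained when each tuple is replaced by $\prod u_j(Z_{t_j})$. Put $z=y/\vartheta\ge1$, and let $E_d$ be the supremum of $\sum_m|\E[D^d_m]|\,z^m$ over all choices of the $u_j$. By (\ref{cov}),
\[
\E[U^{d+1}_m]=\sum_{\mu+\nu\le m}\E[D^d_\mu]\,\E[D^d_\nu]+c_m,\qquad|c_m|\le16K\vartheta^{m+1}\sigma_m,
\]
where the two factors use the first and the second half of the $u_j$. Taking differences in $m$, we find
\[
E_{d+1}\le E_d^2+(1+z)\sum_m|c_m|z^m\le E_d^2+64Ky\,S_d^2.
\]
Thus $\max(S_d,E_d)\le(1+64Ky)^{k-1}\le e^{32Kn}$. Since $c_m\to0$, induction also gives $\sum_m\E[D^d_m]=\prod_j\E[u_j(Z_1)]$. The terms $m\ge n$ of this series contribute at most $z^{-n}E_d$, which is (\ref{design}). \done

\head{Proof of Theorem 2} For the lower bound, let $k$ be an even integer within $2$ of $N/\Lambda^2$. Put $G=N/\log_2k$ and $\lambda_r=G\log_2(1+1/r)$ for $r<k$. These numbers sum to $N$, and $\lambda_r+\dots+\lambda_{2r-1}\le G$ for every $r$. So $\Pi\ge\theta^G$. Since $k\ln(CN/k)=o(N/\Lambda)$, Lemma 3 gives the lower bound in (\ref{sharp}).

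To define $\hat H_*$ for large $N$, put
\[
G=(1-\Lambda^{-1/8})\frac N{\log_2N},\qquad J=\lfloor N\Lambda^{-7/8}\rfloor,\qquad J_0=\lfloor\Lambda^{3/2}\rfloor.
\]
For $1\le j\le J$, let $k$ be the power of two in $(j,2j]$, and let $n=\lceil k\Lambda^{-3/4}\rceil$ and $L=\lceil G/n\rceil$. Let $\ell=\lceil N^{3/4}\rceil$ if $j\le J_0$, and $\ell=1$ otherwise. Then
\be
L\ge c\Lambda^{5/8},\qquad n(\ell+1)={\cal O}(G\Lambda^{-5/8}). \label{sizes}
\ee
Let $Z_t$ be the relative frequency of state $i$ among the $\ell$ symbols starting at the time $(t-1)(L+\ell)+1$. Lemma 4 applies to this sequence with $\vartheta=\theta^L$. To estimate the numerator $p_i(1-p_i)^j$ in (\ref{series}), we form
\be
\hat h_{ij}=\sum_{\bf t}w({\bf t})\,Z_{t_1}(1-Z_{t_2})\cdots(1-Z_{t_{j+1}}). \label{hij}
\ee
The number of symbols used is at most
\[
(L+\ell)(n\log_2k+k)\le\big(G+n(\ell+1)\big)\big(\log_2k+\Lambda^{3/4}\big)\le N.
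\]
For $j\le J_0$ it is even at most $N_0=\lceil2G\Lambda^{3/4}\rceil=o(N)$. For these $j$ we replace $\hat h_{ij}$ by its average over the shifts of the sample by $0,\dots,N-N_0-1$. The estimator is
\be
\hat H_*=\sum_{i=1}^M\sum_{j=1}^J\frac{\hat h_{ij}}j.
\ee
By (\ref{design}) and (\ref{sizes}), each $\hat h_{ij}$ has bias at most $\theta^G(C\Lambda^{3/4})^n=\theta^{G-o(G)}$. The omitted terms of (\ref{series}) contribute at most $M(1-\eta)^J$, and $J/G\to\infty$. This proves (\ref{sharp}).

We turn to the statistical error, and write $\|\cdot\|_2$ for the root mean square. Distinguishing $n=1$ from $n\ge2$ in Lemma 4, we see that the absolute weights in (\ref{hij}) sum to at most
\be
W_j=Cj\exp(Cj\Lambda^{-3/4}\ln\Lambda). \label{Wj}
\ee

First let $j>J_0$. Let $Q(m)$ be the supremum of the probability that state $i$ is absent at $m$ given times with mutual distances at least $L$. Mixing gives
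\[
Q(m)\le(1-\eta)^m+mK\theta^L,\qquad Q(2m+g)\le Q(m)^2+K\theta^{(g+1)L}.
\]
For large $N$ we have $K\theta^L\le1/4$, and $Q(m_0)\le1/(2e)$ for a constant $m_0$. Put $m_{\nu+1}=2m_\nu+\lceil2^{\nu+1}/(L|\ln\theta|)\rceil$. By induction $Q(m_\nu)\le\frac12e^{-2^\nu}$. For $2^\nu\le N$ we also have $m_\nu\le C2^\nu(1+\nu/L)\le C2^\nu\Lambda^{3/8}$. Hence $Q(j)\le\exp(-cj\Lambda^{-3/8})$. A product in (\ref{hij}) vanishes unless state $i$ is absent at $j$ such times, so that
\[
\sum_{J_0<j\le J}\|\hat h_{ij}\|_2\le\sum_{J_0<j\le J}W_j\sqrt{Q(j)}=o(1/N).
\]

Now let $j\le J_0$. For four ordered times with gaps $g_1,g_2,g_3$, the product of the centered indicators of state $i$ has mean ${\cal O}(\theta^{\max(g_1,g_3)})$, by (\ref{cov}). Therefore $\E[(Z_t-p_i)^4]\le C/\ell^2$. We expand each product in (\ref{hij}) to first order around $p_i$. All factors lie in $[0,1]$, so the remainder is at most the sum of $|Z_t-p_i||Z_{t'}-p_i|$ over the pairs of factors. Its norm is ${\cal O}(j^2N^{-3/4})$. The $j+1$ linear terms have coefficients of modulus at most $(1-\eta)^{j-1}$.

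The average over the shifts turns each $Z_t$ into $\sum_sv_s{\bf 1}[X_s=i]$, where $\sum v_s=1$ and $0\le v_s\le1/(N-N_0)$. Thus $\sum_s(v_s-1/N)^2=o(1/N)$. As the covariances are summable, this average differs from $\hat p_i$ by $o(N^{-1/2})$ in norm. By (\ref{Wj}), we have $W_j=N^{o(1)}$ for $j\le J_0$, and $\sum_jW_j(1-\eta)^j={\cal O}(1)$. The weights sum to one, and the terms $j>J_0$ of (\ref{series}) and of its derivative sum to $o(1/N)$. Altogether we obtain, up to $o(N^{-1/2})$ in norm,
\[
\hat H_*=\sum_i\big(h(p_i)+h'(p_i)(\hat p_i-p_i)\big)=-\sum_i\hat p_i\ln p_i.
\]
The last expression exceeds $\hat H$ by an amount between $0$ and $\sum_i(\hat p_i-p_i)^2/p_i$, whose norm is ${\cal O}(1/N)$. \done

For Theorem 3 we must bound the expectation of an estimator at complex values of the probabilities. We return to the setting of Lemma 2.

\head{Lemma 5} Let $\delta=1/\Lambda$ and $a(g)\ge\theta^g/N$, and suppose that $|\E[T]|\le b$ on $\QQ$. If $\chi$ is complex, with $\E_q[\chi]=0$ and $\|1+\chi\|\le\kappa$, then for large $N$
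\be
\Big|\E_q\Big[T\prod_{t=1}^N(1+\chi(Y_t))\Big]\Big|\le b\,\kappa^Ne^{CN/\Lambda}. \label{growth}
\ee
The constant $C$ and the threshold for $N$ depend only on $\theta$.

\head{Proof} Note that $\kappa\ge1$. We expand the product as $\sum_S\chi_S$ and call a gap long if it exceeds $\ell=\lceil\sqrt N\rceil$. Let $e_s$ be the sum of $\chi_S$ over all $S\subseteq[1,s]$ that contain $1$ and $s$. Let $\phi_s$ be the same sum over the sets without long gaps, which is a link of range $\ell$. The sum $e_s$ factorizes over the times, so $\|e_s\|\le4\kappa^s$. Inclusion and exclusion over the long gaps expresses $\phi_s$ as a signed sum of products of $j\le s/\ell+1$ shifted functions $e$ on disjoint intervals. There are at most $N^{2j}$ products with $j$ factors. Hence $\|\phi_s\|\le\kappa^s(8N^2)^{s/\ell+1}$.

Now cut each $S$ at its long gaps. Then $\sum_S\chi_S$ becomes a sum of $N^{{\cal O}(\sqrt N)}$ products of $\nu\le\sqrt N+1$ shifted links $\phi$, separated by long gaps. In each term the norms of the factors have a product of at most $\kappa^NN^{{\cal O}(\sqrt N)}$. The term $\nu=0$ contributes $|\E_q[T]|\le b$.

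Put $r_0=\lfloor N^{1/4}\rfloor$ and $G=5N/\Lambda$. Let $\lambda_r=G/r$ for $r\le r_0$ and $\lambda_r=0$ beyond. Then $\sum_r\lambda_r\ge N$ and $\lambda_{r_0}\ge\ell$. If $\nu>r_0$, we apply Lemma 1 to the $\nu-1$ long gaps and join the factors across the gaps in $A$. By (ii), a term with $V\ne0$ then consists of $r\le r_0$ links of range at most $G/r$. If $1\le\nu\le r_0$, this is true without any joining. In both cases the coefficient is at most $2^\nu$ in modulus, and it depends neither on the positions nor on the order of the $r$ links.

As in (\ref{decomp}), we thus arrive at $N^{{\cal O}(\sqrt N)}$ brackets, except that the positions are restricted to have long gaps between them. To remove the restriction, write ${\bf 1}[g>\ell]=1-{\bf 1}[g\le\ell]$ for each of the $r-1$ gaps and expand. The sum over all orders of the links becomes a signed sum over their partitions into ordered lists. The members of a list are joined across gaps of at most $\ell$, and the lists are placed freely and in any order. This gives $N^{{\cal O}(r)}$ ordinary brackets of at most $r$ links, still of range at most $G/r$. For each of them $\prod a(L_j)\ge N^{-r}\theta^G$. Lemma 2 with $\varphi=0$ now gives (\ref{growth}). \done

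\head{Proof of Theorem 3} For the upper bound let $L=\lceil2\ln\Lambda/|\ln\theta|\rceil$. Let $k$ be the largest power of two not exceeding $N/2L$, and let $n=\lfloor k/\log_2k\rfloor$. We apply Lemma 4 to $Z_t=X_{tL}$, with $\vartheta\le\Lambda^{-2}$. It shows that any product of at most $k$ means $\E[u_j(X_0)]$ with $\|u_j\|\le1$ can be estimated from $N$ symbols with bias at most $(C/\Lambda)^n\le e^{-D}$. Here $D=\lfloor cN/\Lambda\rfloor$.

Put $m=k/2$, so that $D\le m$ for large $N$. The remainder of (\ref{series}), which is the case $\xi=1$ of (\ref{exact}) for $m$ observations, can be written as
\be
h(p)-\sum_{j<m}\frac{p(1-p)^j}j=(1-p)^m\int_0^\infty\frac p{p+s}\,\frac{ds}{(1+s)^m}. \label{rem}
\ee
Let $P(p)=\sum_l\gamma_l(-p)^l$, with $\gamma_l=\binom Dlm^l/l!$, be the Laguerre polynomial of degree $D$ at the point $mp$. It satisfies $|P(p)|\le e^{mp/2}$ for $p\ge0$ \cite[22.14.12]{abramow}. In (\ref{rem}) we replace $p/(p+s)$ by
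\[
\frac p{p+s}+\frac s{p+s}\,\frac{P(p)}{P(-s)}=1-\frac s{P(-s)}\sum_{j\le D}\gamma_j\sum_{l<j}s^{j-1-l}(-p)^l.
\]
Since $(1-p)^m|P(p)|\le1$, the error is at most
\[
\int_0^\infty\frac{ds}{1+\gamma_2s^2}=\frac\pi{m\sqrt{D(D-1)}}.
\]
The replacement is a polynomial in $p$. As $\gamma_j\le\gamma_l\gamma_{j-l}$, its $l$th coefficient has modulus at most $\gamma_l$. This remains true after the integration over $s$. Furthermore
\[
\binom{m+l}lp^l(1-p)^m=\frac1{2\pi}\int_0^{2\pi}(1-p+pe^{{\rm i}\omega})^{m+l}\,e^{-{\rm i}l\omega}\,d\omega.
\]
For $p=p_i$ the base $1-p+pe^{{\rm i}\omega}$ is the mean of a function of modulus one, and $\binom{m+l}l\ge m^l/l!$. So, up to ${\cal O}(1/mD)$, $h(p_i)$ is a mixture of products of at most $k$ means, with total absolute weight at most $2^D+1+\ln m$. We estimate each product as above, take the real part and sum over $i$. The bias is at most
\[
CM/(mD)+M(2^D+1+\ln m)e^{-D}\le CM\Lambda\ln\Lambda/N^2.
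\]

For the lower bound, let $T$ have bias at most $b$. We may assume $b\le1$. Number the states $0,\dots,M-1$, and let $m$ now be the largest integer with $\theta^m\ge\Lambda^{-1/4}$, so that $m$ is of order $\ln\Lambda$. Consider stationary sources $(Y_t)$ with
\be
\psi(g)\le\tfrac12\theta^{g+m}\quad(g\ge1),\qquad\Prob(Y_0\ne0)\le4\Lambda^{-1/2}. \label{hidden}
\ee
Let $X_t$ be the last nonzero symbol among $Y_{t-m+1},\dots,Y_t$, or $0$ if there is none. For $g\ge m$ the coefficient $\alpha(g)$ of $X$ is at most $\psi(g-m+1)\le\theta^g$. For $g<m$, note that replacing all $Y_t$ with $t\le0$ by $0$ changes $(X_t)_{t\ge1}$ with probability at most $4m\Lambda^{-1/2}$. So $\alpha(g)\le\psi(1)+8m\Lambda^{-1/2}\le\theta^m$ for large $N$. Hence $X$ is admissible. Viewed as a function of $N+m-1$ symbols $Y_t$, the estimator therefore satisfies $|\E[T]|\le1+\ln M\le3\Lambda$ under (\ref{hidden}).

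Let the $Y_t$ be independent, with probabilities $q_i$ and $Q=\sum_{i\ge1}q_i\le2\Lambda^{-1/2}$. Then $p_0=(1-Q)^m$ and $p_i=q_iw$, where $w=\sum_{j<m}(1-Q)^j$. We have $w=m(1+o(1))$, also for complex $Q$ with $|Q|\le2\Lambda^{-1/2}$. The normalized bias is
\be
{\cal E}(q)=\frac{\E[T]-H}w=\sum_{i\ge1}q_i\ln q_i+\Gamma(q),\qquad|{\cal E}(q)|\le\frac{2b}m,
\ee
where
\[
\Gamma(q)=\frac{\E[T]}w+Q\ln w+\frac mw(1-Q)^m\ln(1-Q).
\]
Fix $i\ge1$ and the other coordinates $q_j$, $j\ge1$, with a sum of at most $\Lambda^{-1/2}$. Then $\E[T]$ is a polynomial in $z=q_i$. We apply Lemma 5 with the rate in (\ref{hidden}) and the base law with $q_i=1/\Lambda$. For $1+\chi$ we take the ratio of the weights at a complex value $|z|\le1/\Lambda$ to the base law, so that $\kappa\le1+3/\Lambda$. It follows that $\Gamma$ is analytic in this disk and bounded there by $e^{CN/\Lambda}$. On $0\le z\le1/(2\Lambda)$ it is therefore within $e^{-N/\Lambda}$ of its Taylor polynomial of degree $D'=\lceil C'N/\Lambda\rceil$, for a suitable constant $C'$.

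We now use the following result of Wu and Yang \cite[Sect.~3.1 and App.~F]{wuyang}. There are absolute constants $A,c_1>0$ such that, for every large $D'$, there are random variables $U,U'\in[0,AD'^2]$ of mean one, with equal moments up to order $D'$ and $\E[U'\ln U']-\E[U\ln U]\ge c_1$. Put $\mu=1/(2A\Lambda D'^2)$, which is of order $\Lambda/N^2$. We draw $q_1,\dots,q_{M-1}$ independently from the law of $\mu U$, and then switch them one at a time to the law of $\mu U'$. Set ${\cal E}=0$ where $Q>2\Lambda^{-1/2}$.

Consider a single switch. If the other coordinates have a sum of at most $\Lambda^{-1/2}$, the conditional mean of ${\cal E}$ increases by at least $c_1\mu-2e^{-N/\Lambda}$. These coordinates are independent and lie in $[0,1/\Lambda]$. By Chernoff's bound, their sum is larger with probability at most $(eM\mu\sqrt\Lambda)^{\sqrt\Lambda}\le N^{-c\sqrt\Lambda}$, where we used $M\le N^{2-\epsilon}$. Since $|{\cal E}|\le2$, each switch increases the mean of ${\cal E}$ by at least $c_1\mu/2$. The total increase cannot exceed $4b/m$. Thus $b\ge c_1m(M-1)\mu/8$, which is the claim. \done

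Some particular cases show what the theorems mean.

\medskip
$\underline{a(g)=g^{-\gamma}\mbox{ or }e^{-g^\gamma}}$: Here $B_N$ is of order $\ln N$ and, for $\gamma<1$, of order $N^\gamma$, respectively. In both cases the least bias lies between two fixed powers of $a(N)$. Up to a constant in the exponent, the entropy is then no harder to estimate than $p^2$ from the first and the last symbol. In the second case thinning gives only the exponent $N^{\gamma/(1+\gamma)}$.

\medskip
$\underline{a(g)=\exp(-g\ln^\gamma g)}$: The exponent $B_N$ is of order $N/(\ln N)^{1-\gamma}$ for $0<\gamma<1$, and of order $N/\ln\ln N$ for $\gamma=1$. The exponential decay of (\ref{exact}) is recovered exactly when $\gamma>1$.

\medskip
\underline{Hidden Markov sources}: More structure removes the logarithm in (\ref{sharp}). Let $X_t$ be a function of a stationary Markov chain. Suppose that its transition operator satisfies $\|P^g-P_\infty\|\le K\theta^g$ in the operator norm of $L^2$, where $P_\infty$ takes the mean. Put $\Delta_0=P^L$ and $\Delta_\nu=P^{(\nu+1)L}-P^{\nu L}$. Then $\sum\Delta_\nu=P_\infty$, and $\sum4^\nu\|\Delta_\nu\|\le2$ for a large constant $L$. Write $p_i(1-p_i)^j$ as a product of indicators separated by $j$ operators $P_\infty$, and expand. The terms with $\nu_1+\dots+\nu_j\le n$ are expectations of functions of $(n+j)L+1$ consecutive symbols. The other terms sum to at most $2^j4^{-n}$. With $j\le n=\lfloor(N-1)/2L\rfloor$ in (\ref{series}), the bias is $e^{-cN}$ for $p_i\ge\eta$. So a spectral gap allows a strictly smaller order of bias than geometric mixing alone.

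\medskip
\underline{Block entropies}: The overlapping words of a fixed length form a stationary source with a shifted mixing rate. The upper bounds therefore apply to block entropies, and to the conditional entropies and mutual informations built from them. In Theorems 1 and 2 each word must have probability zero or at least $\eta$. Words of probability zero do no harm, since each term of these estimators contains the indicator or the frequency of its word as a factor.

\medskip
In summary, the mixing rate alone determines how far the bias of an entropy estimate can be reduced. Under geometric mixing, correlations cost exactly a factor $\log_2N$ in the exponent $N\ln(1/\theta)$, and the optimal bias is compatible with the statistical error of the naive estimate. With rare states they cost a factor $\ln N\ln\ln N$ relative to $M/N^2$. These statements are asymptotic, and the estimators of Theorems 1 and 3 may have a very large variance. We have not treated the entropy rate, for which the word length has to grow with $N$.

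\end{document}
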